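\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\sep}{\mathbin{*}}
\newcommand{\wand}{\mathbin{-\kern-.2em *}}
\newcommand{\pt}{\hookrightarrow}
\newcommand{\npt}{\not\hookrightarrow}
\newcommand{\kw}[1]{\mathbf{#1}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\upd}[1]{\langle #1\rangle}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\wdp}{\mathit{wd}}
\newcommand{\rk}{\mathit{rk}}
\newcommand{\wpre}{\mathit{wp}}
\newcommand{\rep}[1]{[\![#1]\!]}
\newcommand{\pa}{\mathbin{\triangleleft}}

\title{Resolving the Modalities of Dynamic Separation Logic\\ for All While Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that every formula of dynamic separation logic, with modalities
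for arbitrary while programs, can be translated in polynomial time into an
equivalent formula of separation logic. Heaps are finite, each cell holds one
integer, and the signature is arbitrary, so no arithmetic is needed. In the
absence of loops the translation has at most quadratic size and neither adds nor
duplicates a separating connective. In general, if separating implications and
modalities with loops are nested at most $d$ deep, then the translation nests
separating implications at most $d+1$ deep. Over the signature with equality
only, this bound is optimal for every $d\geq1$. For specifications without
separating implication, we obtain that assertions of nesting depth two make Hoare
logic relatively complete over every signature, and that depth one does not
suffice over the signature with equality only.
\end{abstract}

\section{Introduction}

This paper studies how much of separation logic (SL) is needed to express the
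weakest preconditions of heap manipulating programs.

The assertion language of SL~\cite{Reynolds} adds two connectives to first-order
logic. The separating conjunction $p\sep q$ quantifies over the splittings of the
heap. The separating implication $p\wand q$, or \emph{wand}, quantifies over its
extensions. The wand is the costly one: when equality is the only relation on
locations, satisfiability is decidable without it and undecidable with
it~\cite{BDL}.

Dynamic separation logic (DSL), introduced by De Boer, Hiep and De
Gouw~\cite{DSL}, has in addition a formula $[S]p$ for the weakest precondition of
a statement $S$ and a postcondition $p$. The main theorem of~\cite{DSL} concerns
a terminating and confluent rewrite system $\mathbf E$ which \emph{resolves} the
modalities of the basic instructions, that is, reduces them to SL. The standard
calculus~\cite{IO,Reynolds} spends a wand on every mutation and allocation,
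whereas $\mathbf E$ does not deepen the nesting of the separating connectives.
However, $\mathbf E$ copies subformulas, and we will see that its normal forms
can have size $2^{\Omega(n\log n)}$. Also, it does not resolve the modality of a
loop.

The main contribution of this paper is a translation $p\mapsto p^\circ$ which
resolves the modalities of \emph{all} while programs, arbitrarily nested, in
polynomial time (Theorem~\ref{thm:main}). It works for the finite heaps
of~\cite{DSL}, whatever functions and relations on the integers are available.
\begin{itemize}
\item If $p$ contains no loop, then $p^\circ$ has at most quadratic size and has
exactly the separating connectives of $p$, nested in the same way. Additional
first-order quantifiers are used instead of copies of subformulas.
\item If wands and modalities with loops are nested at most $d$ deep in $p$, then
wands are nested at most $d+1$ deep in $p^\circ$.
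\end{itemize}
When equality is the only relation and there are no functions, $d+1$ cannot be
replaced by $d$ for any $d\geq 1$, regardless of size (Theorem~\ref{thm:opt}).
So the bound is the best one that holds for all signatures. In the same sense,
two is the exact nesting depth of wands that Hoare logic needs in order to prove
all valid specifications with wand-free pre- and postconditions
(Theorem~\ref{thm:hoare}). The result on formulas without loops extends to
recursive predicates (Theorem~\ref{thm:rec}).

That weakest preconditions of loops are expressible at all was known in two
cases. Tatsuta, Chin and Al Ameen prove it in the presence of Peano
arithmetic~\cite{Tatsuta}. With equality only, it follows from the theorem of
Brochenin, Demri and Lozes that SL captures weak second-order logic~\cite{BDL}.
We take from~\cite{BDL} the idea of representing numbers by in-degrees and
comparing them by means of the wand. What we add is an encoding which works over
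every signature and which is recognized, read and removed by formulas without
nested wands.

\section{Syntax and semantics}\label{sec:syntax}

We use the setting of~\cite{DSL}. A \emph{signature} is a set of function and
relation symbols, including equality, with a fixed interpretation on $\mathbb Z$.
The \emph{pure} signature consists of equality only. Expressions $e$ are terms
over the signature, and Boolean expressions $b$ are quantifier-free formulas over
it. Neither refers to the heap.

A \emph{state} consists of a heap $h$, which is a finite partial function
$\mathbb Z\rightharpoonup\mathbb Z$, and a store $s$, which maps variables to
integers. The elements of $\dom(h)$ are the \emph{cells} of $h$, and a cell $n$
\emph{points to} $h(n)$. The \emph{degree} $\deg_h(n)$ of an integer $n$ is the
number of cells that point to it. We write $h_1\uplus h_2$ for the union of heaps
with disjoint domains, $h[n:=m]$ for setting a cell, and $h[n:=\bot]$ for
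removing it.

The instructions are listed in Figure~\ref{fig:instr}. The last two are the
pseudo-instructions of~\cite{DSL}. Statements are built from instructions by
$S_1;S_2$, by $\kw{if}\ b\ \kw{then}\ S_1\ \kw{else}\ S_2\ \kw{fi}$, and by
$\kw{while}\ b\ \kw{do}\ S\ \kw{od}$. The judgments
$\langle S,h,s\rangle\Rightarrow(h',s')$ and
$\langle S,h,s\rangle\Rightarrow\kw{fail}$ are derived by the usual big-step
rules, in which failure propagates. For a set $Q$ of states, $\wpre(S,Q)$ is the
set of states from which $S$ cannot fail and can terminate only in $Q$.

\begin{figure}[t]
\[
\begin{array}{lll}
\text{instruction}&\text{fails unless}&\text{final state from }(h,s)\\\hline
x:=e&&(h,\ s[x:=s(e)])\\
x:=[e]&s(e)\in\dom(h)&(h,\ s[x:=h(s(e))])\\
{[x]}:=e&s(x)\in\dom(h)&(h[s(x):=s(e)],\ s)\\
x:=\kw{cons}(e)&&(h[n:=s(e)],\ s[x:=n])\text{ for any }n\notin\dom(h)\\
\kw{dispose}(x)&s(x)\in\dom(h)&(h[s(x):=\bot],\ s)\\
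\upd x:=e&&(h[s(x):=s(e)],\ s)\\
\upd x:=\bot&&(h[s(x):=\bot],\ s)
\end{array}
\]
\caption{The instructions.}\label{fig:instr}
\end{figure}

The formulas of DSL are
\[
p,q::=b\mid e\pt e'\mid p\to q\mid\forall x\,p\mid p\sep q\mid p\wand q\mid[S]p,
\]
and those without modalities form SL. The logical connectives are classical, and
\[
\begin{array}{lll}
h,s\models e\pt e'&\text{iff}&s(e)\in\dom(h)\text{ and }h(s(e))=s(e'),\\
h,s\models p\sep q&\text{iff}&h_1,s\models p\text{ and }h_2,s\models q
 \text{ for some splitting }h=h_1\uplus h_2,\\
h,s\models p\wand q&\text{iff}&h\uplus h',s\models q
 \text{ for every }h'\text{ disjoint from }h\text{ with }h',s\models p,\\
h,s\models[S]p&\text{iff}&(h,s)\in\wpre(S,\{(h',s')\mid h',s'\models p\}).
\end{array}
\]
The other logical connectives are abbreviations. So are the first-order formulas
$e\pt-$ ($e$ is a cell), its negation $e\npt-$, $\kw{emp}$ (there is no cell),
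and $e\mapsto e'$ ($e$ is the only cell and points to $e'$). A specification
$\{p\}\,S\,\{q\}$ is valid if $p\to[S]q$ is valid.

A modality is \emph{looping} if its statement contains a loop, and a formula is
\emph{loop-free} if it has no looping modality. The \emph{wand depth} $\wdp(p)$
is the largest number of wands on a branch of the syntax tree of $p$. The
\emph{rank} $\rk(p)$ is the largest number of wands and looping modalities
together on a branch. Two formulas have the same \emph{skeleton} if there is a
bijection between their occurrences of separating connectives which preserves the
kind of connective and the relations `lies in the left argument of' and `lies in
the right argument of'. The size of a formula is its number of symbols, where a
variable counts as one symbol.

Besides basic computability theory~\cite{Minsky,Rogers} we rely on one published
result, and only for the lower bounds.

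\begin{theorem}[Brochenin, Demri and Lozes~\cite{BDL}]\label{thm:bdl}
Over the pure signature, satisfiability of SL formulas of wand depth $0$ is
decidable.
\end{theorem}

\section{A polynomial translation of DSL into SL}

We first resolve the modalities without loops. Next we show how to store finite
relations on top of an arbitrary heap, and then we use this for the looping
modalities. Bound variables of abbreviations are always fresh. When the store is
understood, we identify a variable with its value.

\subsection{Modalities without loops}

The system $\mathbf E$ rewrites $[[x]:=e]p$ into
$(x\pt-)\wedge[\upd x:=e]p$, distributes the latter modality over the logical
connectives, and rewrites $[\upd x:=e](p\sep q)$ into
\[
\big([\upd x:=e]p\sep(q\wedge x\npt-)\big)\vee
\big((p\wedge x\npt-)\sep[\upd x:=e]q\big).
\]
Consider an occurrence of a Boolean expression $b$ below $j$ separating
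conjunctions and no wand. By induction on $j$, resolving one mutation turns it
into $j+1$ occurrences, each again below $j$ separating conjunctions. So if $p_n$
is $\kw{true}\sep(\kw{true}\sep\cdots(\kw{true}\sep b))$ with $n$ separating
conjunctions, then $[[x_1]:=y]\cdots[[x_n]:=y]p_n$ has size $O(n)$, and its
normal form contains at least $(n+1)^n$ occurrences of $b$.

To avoid this, we collect the changes to the heap in variables, and we let a
quantifier decide to which side of a separating conjunction each change belongs.

A \emph{patch} $\pi$ is a sequence of \emph{entries} $(a_i,v_i,f_i)$, each
consisting of an address variable, a value variable and a flag variable. In a
given store, an entry is \emph{set} if $f_i=a_i$, and \emph{cleared} otherwise.
The heap $h\pa\pi$ results from $h$ by applying the entries in order: a set entry
performs $[a_i:=v_i]$ and a cleared entry performs $[a_i:=\bot]$. Its points-to
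relation is defined by letting $e\pt_\varepsilon e'$ be $e\pt e'$, and
\[
e\pt_{\pi(a,v,f)}e'\ :=\ (e=a\wedge f=a\wedge e'=v)\vee(e\neq a\wedge e\pt_\pi e').
\]
We write $e\pt_\pi-$ for $\exists y(e\pt_\pi y)$. A \emph{variant} of $\pi$ has
the same address variables as $\pi$, and fresh value and flag variables.
Quantifying over a variant means quantifying over these fresh variables. For
patches $\pi,\pi_1,\pi_2$ which are variants of one another, let
\[
\fm{Split}(\pi,\pi_1,\pi_2):=\bigwedge_i
\big((v^1_i=v_i\wedge f^1_i=f_i\wedge f^2_i\neq a_i)\vee
     (v^2_i=v_i\wedge f^2_i=f_i\wedge f^1_i\neq a_i)\big),
\]
where the superscript $j$ marks the variables of $\pi_j$. Thus each entry of
$\pi$ is copied to one side and cleared on the other.

\begin{lemma}[Splitting patches]\label{lem:split}\leavevmode
\begin{enumerate}
\item[(a)] If $\fm{Split}(\pi,\pi_1,\pi_2)$ holds and $h=h_1\uplus h_2$, then
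$h\pa\pi=(h_1\pa\pi_1)\uplus(h_2\pa\pi_2)$.
\item[(b)] If $h\pa\pi=g_1\uplus g_2$, then there are a splitting
$h=h_1\uplus h_2$ and values for $\pi_1,\pi_2$ such that
$\fm{Split}(\pi,\pi_1,\pi_2)$ holds and $h_j\pa\pi_j=g_j$ for $j=1,2$.
\item[(c)] If $g_2$ is disjoint from $h_1\pa\pi_1$, then there are a heap $h_2$
disjoint from $h_1$ and values for $\pi,\pi_2$ such that
$\fm{Split}(\pi,\pi_1,\pi_2)$ holds and $h_2\pa\pi_2=g_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the set of values of the address variables. Outside $A$ the patches
have no effect. At a location in $A$ the result depends only on the last entry
with that address, and this entry has the same position in all three patches.
This gives (a).

For (b), let $h_1$ consist of the cells of $h$ that lie in $\dom(g_1)$, and $h_2$
of the others. If $a_i\in\dom(g_1)$, copy entry $i$ to $\pi_1$ and clear it in
$\pi_2$. Otherwise do the opposite.

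For (c), let $h_2$ be $g_2$ without its cells in $A$. It is disjoint from $h_1$,
since $h_1$ and $h_1\pa\pi_1$ agree outside $A$. If entry $i$ is the last one
with its address and $a_i\in\dom(g_2)$, then it is cleared in $\pi_1$ by
disjointness, and we set it to the value $g_2(a_i)$ in both $\pi_2$ and $\pi$.
Every other entry is cleared in $\pi_2$ and copied from $\pi_1$ to $\pi$.
\end{proof}

Let $X$ be the set of all variables occurring in the formula to be translated. A
\emph{renaming} $\rho$ is an injective map from $X$ to variables, and $e\rho$
denotes its application to $e$. A state $(h,s)$ \emph{represents} the state
\[
\rep{h,s}_{\rho,\pi}:=(h\pa\pi,\ s\circ\rho),
\]
where $\pi$ is evaluated in $s$, and the represented store is defined on $X$.

Given a statement $S$ without loops, a Boolean expression $\gamma$ (the
\emph{guard}), and a pair $(\rho,\pi)$, we now construct a first-order formula
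$C(\cdot)$ with a single hole, and a new pair $(\rho',\pi')$. The intention is
that $C$ executes $S$ if $\gamma$ holds, and does nothing otherwise.

For an instruction as in Figure~\ref{fig:instr}, take fresh $x',v,f$, let
$\rho'=\rho[x:=x']$ and $\pi'=\pi(x',v,f)$, and put
\begin{align*}
\fm{Keep}&:=(f=x'\wedge x'\pt_\pi v)\vee(f\neq x'\wedge\neg(x'\pt_\pi-)),\\
C(\theta)&:=(\gamma\to\fm{Safe})\wedge\forall x',v,f\,
\big(((\gamma\wedge\fm{Step})\vee(\neg\gamma\wedge x'=x\rho\wedge\fm{Keep}))
\to\theta\big),
\end{align*}
where
\[
\begin{array}{lll}
\text{instruction}&\fm{Safe}&\fm{Step}\\\hline
x:=e&\kw{true}&x'=e\rho\wedge\fm{Keep}\\
x:=[e]&e\rho\pt_\pi-&e\rho\pt_\pi x'\wedge\fm{Keep}\\
{[x]}:=e&x\rho\pt_\pi-&x'=x\rho\wedge f=x'\wedge v=e\rho\\
x:=\kw{cons}(e)&\kw{true}&\neg(x'\pt_\pi-)\wedge f=x'\wedge v=e\rho\\
\kw{dispose}(x)&x\rho\pt_\pi-&x'=x\rho\wedge f\neq x'.
\end{array}
\]
The two pseudo-instructions are treated as $[x]:=e$ and $\kw{dispose}(x)$, but
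with $\fm{Safe}$ equal to $\kw{true}$.

For a sequential composition or a conditional with components $S_1,S_2$, let
$C(\theta):=C_1(C_2(\theta))$. Here $C_1$ is constructed for $S_1$ from
$(\rho,\pi)$, and $C_2$ is constructed for $S_2$ from the pair returned for
$S_1$. The pair returned for $S_2$ is $(\rho',\pi')$. For $S_1;S_2$ both guards
are $\gamma$. For a conditional with test $b$ they are $\gamma\wedge b\rho$ and
$\gamma\wedge\neg b\rho$.

\begin{lemma}[Statements without loops]\label{lem:ctx}
Let $Z$ be the set of variables introduced in the construction of $C$. Fix a
state $(h,s)$, a formula $\theta$ and a set of states $Q$. Suppose that for every
$s'$ which agrees with $s$ outside $Z$ we have $h,s'\models\theta$ iff
$\rep{h,s'}_{\rho',\pi'}\in Q$. Then $h,s\models C(\theta)$ iff
$\rep{h,s}_{\rho,\pi}\in Q'$, where $Q'=\wpre(S,Q)$ if $\gamma$ holds in $s$, and
$Q'=Q$ otherwise.
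\end{lemma}

\begin{proof}
We use induction on $S$. Let $S$ be an instruction and
$\sigma=\rep{h,s}_{\rho,\pi}$. For every $x'$ there are $v,f$ that satisfy
$\fm{Keep}$, and for all these $h\pa\pi'=h\pa\pi$. So if $\gamma$ is false, the
antecedent of $\theta$ is satisfiable and each of its solutions represents
$\sigma$. Now let $\gamma$ be true. Comparison with Figure~\ref{fig:instr} shows
that $\fm{Safe}$ holds iff $S$ does not fail from $\sigma$, and that in this case
the solutions of $\fm{Step}$ represent exactly the final states of $S$ from
$\sigma$.

In the composite cases neither guard contains a variable of $Z$. Apply the
induction hypothesis for $S_2$ to each store $s_1$ that differs from $s$ only in
the variables introduced for $S_1$. It gives a set $Q_2$, independent of $s_1$,
such that $h,s_1\models C_2(\theta)$ iff the represented intermediate state lies
in $Q_2$. Then apply the induction hypothesis for $S_1$ to $C_2(\theta)$ and
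$Q_2$. If $\gamma$ is false we obtain $Q$. If $\gamma$ is true we obtain
$\wpre(S_1,\wpre(S_2,Q))$ for a sequential composition, and $\wpre(S_j,Q)$ for a
conditional whose test selects $S_j$.
\end{proof}

We define $T(p,\rho,\pi)$ by recursion on $p$:
\begin{align*}
T(b,\rho,\pi)&:=b\rho\tag{\textbf{T1}}\\
T(e\pt e',\rho,\pi)&:=e\rho\pt_\pi e'\rho\tag{\textbf{T2}}\\
T(p\to q,\rho,\pi)&:=T(p,\rho,\pi)\to T(q,\rho,\pi)\tag{\textbf{T3}}\\
T(\forall x\,p,\rho,\pi)&:=\forall x'\,T(p,\rho[x:=x'],\pi)\tag{\textbf{T4}}\\
T(p\sep q,\rho,\pi)&:=\exists\pi_1,\pi_2\,\big(\fm{Split}(\pi,\pi_1,\pi_2)\wedge
 (T(p,\rho,\pi_1)\sep T(q,\rho,\pi_2))\big)\tag{\textbf{T5}}\\
T(p\wand q,\rho,\pi_1)&:=\forall\pi,\pi_2\,\big(\fm{Split}(\pi,\pi_1,\pi_2)\to
 (T(p,\rho,\pi_2)\wand T(q,\rho,\pi))\big)\tag{\textbf{T6}}\\
T([S]p,\rho,\pi)&:=C(T(p,\rho',\pi'))\quad\text{if $S$ has no loop}
 \tag{\textbf{T7}}\\
T([S]p,\rho,\pi)&:=[\hat\pi;S\rho]\,T(p,\rho,\varepsilon)\quad\text{otherwise.}
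 \tag{\textbf{T8}}
\end{align*}
Here $x'$ and the quantified variants are fresh. In \textbf{T7} the guard is
$\kw{true}$. In \textbf{T8}, $\hat\pi$ is the (possibly empty) sequence of the
statements
$\kw{if}\ f_i=a_i\ \kw{then}\ \upd{a_i}:=v_i\ \kw{else}\ \upd{a_i}:=\bot\ \kw{fi}$.
Let $T(p):=T(p,\mathit{id},\varepsilon)$.

\begin{lemma}[Modalities without loops]\label{lem:T}
We have $h,s\models T(p,\rho,\pi)$ iff $\rep{h,s}_{\rho,\pi}\models p$. In
particular, $T(p)$ is equivalent to $p$. It has the skeleton and the rank of $p$,
and all its modalities are looping. If $p$ has size $n$ and contains $k$
occurrences of instructions, then $T(p)$ has size $O((k+1)n)$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on $p$. The cases \textbf{T1--4} are
immediate.
\begin{description}
\item[T5] By Lemma~\ref{lem:split}(a), witnesses for the right-hand side yield a
splitting of $h\pa\pi$ into models of $p$ and $q$. By Lemma~\ref{lem:split}(b)
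every such splitting arises in this way.
\item[T6] Suppose that $h_1\pa\pi_1$ satisfies $p\wand q$. Let $\fm{Split}$ hold,
and let $h_2$ be disjoint from $h_1$ and satisfy $T(p,\rho,\pi_2)$. Then
$h_2\pa\pi_2$ satisfies $p$, so $(h_1\uplus h_2)\pa\pi$ satisfies $q$ by
Lemma~\ref{lem:split}(a). Conversely, suppose that $h_1$ satisfies the right-hand
side, and let $g_2$ be disjoint from $h_1\pa\pi_1$ and satisfy $p$. Choose
$h_2,\pi,\pi_2$ by Lemma~\ref{lem:split}(c). Then $q$ holds in
$(h_1\uplus h_2)\pa\pi=(h_1\pa\pi_1)\uplus g_2$.
\item[T7] Apply Lemma~\ref{lem:ctx} with $Q$ the set of models of $p$.
\item[T8] The statement $\hat\pi$ cannot fail, keeps the store, and turns $h$ into
$h\pa\pi$. As $\rho$ is injective, $S\rho$ then acts on the variables $\rho(X)$
as $S$ acts on $X$.
\end{description}
Every clause uses each recursive call once. Only \textbf{T5} and \textbf{T6}
produce a separating connective, and only \textbf{T8} produces a modality. This
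gives the claims on skeleton, rank and modalities. A patch has at most $k$
entries, so each symbol of $p$ accounts for $O(k+1)$ symbols outside the guards.
The guards have size $O(n)$ and occur three times per instruction.
\end{proof}

\subsection{Storing relations on top of a heap}

We want to extend an arbitrary heap by a \emph{layer} which encodes some finite
relations. Afterwards we must be able to tell the layer from the old heap,
although the old heap may have any shape, and although the relations may mention
any integers. All formulas of this subsection have wand depth at most one and use
equality only. We start with counting. Let
\begin{align*}
\fm{no}(u)&:=\forall x\,(x\npt u),\\
\fm{only}(u)&:=\forall x,y\,(x\pt y\to y=u),\\
\fm{flat}&:=\forall x,y\,(x\pt y\to y\npt-),\\
\fm{legs}(u)&:=\forall x,x',y\,(x\pt y\wedge x'\pt y\to x=x'\vee y=u)\\
&\qquad\wedge\forall x,y\,\big(x\pt y\to y=u\vee y\pt u\vee
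 \exists z(y\pt z\wedge z\pt u)\big)\\
&\qquad\wedge\forall z\,\big(z\pt u\to\exists x,y(x\pt y\wedge y\pt z)\big),\\
\fm{half}(u)&:=\fm{flat}\wedge
 \neg\big((\fm{flat}\wedge\fm{no}(u)\wedge u\npt-)\wand\neg\fm{legs}(u)\big).
\end{align*}

\begin{lemma}[Counting]\label{lem:half}
Let $L$ be the set of cells of $h$ that point to $u$, and $D$ the set of its
other cells. Then $h$ satisfies $\fm{half}(u)$ iff $h$ is flat, $h$ is injective
on $D$, and $|D|=|L|$.
\end{lemma}

\begin{proof}
Assume the three conditions, and take a bijection $\beta:D\to L$. Let $h'$ map
$h(c)$ to $\beta(c)$, for $c\in D$. It is well defined by injectivity. Since $h$
is flat, $h'$ is disjoint from $h$ and flat, and $u\notin L$. Hence $h'$
satisfies $\fm{no}(u)$, and it satisfies $u\npt-$ by the definition of $D$. The
heap $h\uplus h'$ consists of the paths $c,h(c),\beta(c),u$, which are disjoint
apart from $u$. So it satisfies $\fm{legs}(u)$.

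Conversely, let $h$ be flat and let $h'$ be a witness for the negated wand. By
$\fm{no}(u)$, the cells of $h\uplus h'$ that point to $u$ are those of $L$. For
$c\in D$, the location $h(c)$ is neither $u$ nor a cell of $h$. By the second
conjunct of $\fm{legs}(u)$ it therefore points to some $\beta(c)\in L$. As
$\beta(c)\neq u$ and $h(c)\neq u$, the first conjunct shows that $h$ and $\beta$
are injective on $D$. Finally let $z\in L$, and take $x,y$ as in the third
conjunct. As $h$ is flat, $y$ is a cell of $h'$, and so $y\neq u$. As $h'$ is
flat, $x$ is a cell of $h$. Thus $x\in D$ and $\beta(x)=z$.
\end{proof}

Two degrees can now be compared by measuring both against the same set $D$:
\begin{align*}
\fm{succ}(u,v):=u\neq v\wedge\Big((\fm{no}(u)\wedge\fm{no}(v))\sep
\Big(&\big(\fm{only}(v)\sep(\fm{no}(v)\wedge\fm{half}(u))\big)\\
{}\wedge{}&\big(\fm{only}(u)\sep\exists x(x\mapsto v)\sep
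 (\fm{no}(u)\wedge\fm{half}(v))\big)\Big)\Big).
\end{align*}

\begin{lemma}[Successor]\label{lem:succ}
If $h$ satisfies $\fm{succ}(u,v)$, then $\deg_h(v)=\deg_h(u)+1$. The converse
holds if $h$ has a flat sub-heap which consists of all cells pointing to $u$ or
$v$, and of $\deg_h(u)$ further cells with pairwise distinct values.
\end{lemma}

\begin{proof}
The outer separating conjunction selects a sub-heap which consists of all cells
pointing to $u$ or $v$ and an arbitrary set $D$ of further cells. The first inner
conjunct removes exactly the cells pointing to $v$, so Lemma~\ref{lem:half} gives
$|D|=\deg_h(u)$. The second removes exactly the cells pointing to $u$ and one cell
pointing to $v$, so $|D|=\deg_h(v)-1$. For the converse, select the given
sub-heap and use the other direction of Lemma~\ref{lem:half}.
\end{proof}

A layer will store a word, one letter in each of a number of cells called
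\emph{hubs}. The hubs have consecutive degrees, which order them. The first hub
is $\mathit{lo}$ and the last is $\mathit{hi}$. A cycle through a cell $t$ records
the degree of $\mathit{hi}$. A sub-heap can have smaller degrees, but it cannot
have a shorter cycle through $t$, and this will make the layer unique. For a
triple of variables $\tau=(t,\mathit{lo},\mathit{hi})$ let
\begin{align*}
\fm{top}_\tau&:=\kw{true}\sep\big(t\pt-\wedge
 \forall x,y(x\pt y\to y=\mathit{hi}\vee y\pt-)\wedge
 (\fm{flat}\sep\fm{half}(\mathit{hi}))\big),\\
\fm{down}_\tau&:=\forall u\,\big(u\pt-\wedge u\neq\mathit{lo}\wedge
 \exists x,y(x\neq y\wedge x\pt u\wedge y\pt u)\\
&\qquad\qquad\to\exists v(v\pt-\wedge\fm{succ}(v,u))\big),\\
\fm{full}_\tau&:=\fm{top}_\tau\wedge\mathit{hi}\pt-\wedge\fm{down}_\tau,\\
\fm{Lay}_\tau&:=\fm{full}_\tau\wedge\neg(\fm{full}_\tau\sep\neg\kw{emp}),\\
\fm{Uniq}_\tau&:=\neg\exists x\,\big(((\fm{Lay}_\tau\wedge x\pt-)\sep\kw{true})
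 \wedge((\fm{Lay}_\tau\wedge x\npt-)\sep\kw{true})\big),
\end{align*}
and let $\fm{Rel}_\tau(z;x_1,\dots,x_m)$ be
\[
\kw{true}\sep\Big(\fm{Lay}_\tau\wedge\exists u_0,\dots,u_m\,\big(u_0\pt z\wedge
\textstyle\bigwedge_{i=1}^m(\fm{succ}(u_{i-1},u_i)\wedge u_i\pt x_i)\big)\Big).
\]
We call $z$ the \emph{tag} of this relation. Given values for $\tau$, a heap $g$
is a \emph{layer over} $h$ if it is disjoint from $h$ and is the only sub-heap of
$h\uplus g$ that satisfies $\fm{Lay}_\tau$.

\begin{lemma}[Layers]\label{lem:layer}\leavevmode
\begin{enumerate}
\item[(a)] $h,s\models\fm{Lay}_\tau\wand(\fm{Uniq}_\tau\to p)$ iff
$h\uplus g,s\models p$ for every layer $g$ over $h$.
\item[(b)] If $g$ is a layer over $h$, then
$h\uplus g,s\models\fm{Lay}_\tau\sep p$ iff $h,s\models p$.
\item[(c)] In every state, $\fm{Rel}_\tau(z;\cdot)$ defines a finite relation.
\item[(d)] For every heap $h$ and all finite relations $R_1,\dots,R_k$ on
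$\mathbb Z$, there are values for $\tau,z_1,\dots,z_k$ and a layer $g$ over $h$
such that $\fm{Rel}_\tau(z_i;\cdot)$, taken with the arity of $R_i$, defines $R_i$
in $h\uplus g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula $\fm{Uniq}_\tau$ says that at most one sub-heap satisfies
$\fm{Lay}_\tau$, which gives (a). Part (b) is immediate from the definition of a
layer. Part (c) holds because every component of a tuple lies in the range of the
heap. We prove (d) in four steps.

\emph{Construction.} Choose distinct tags $z_i$ that occur in no tuple of any
$R_j$. Let the word $w$ be the concatenation of the blocks $z_i\,n_1\cdots n_m$,
for all $i$ and all $(n_1,\dots,n_m)\in R_i$, followed by one letter that is not
a tag. Put $M=|\dom(h)|+|w|+2$ and $N=M+|w|-1$, and write $w=w_M\cdots w_N$. The
heap $g$ consists of
\begin{itemize}
\item a cycle of $2N$ cells, one of which is $t$, and
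\item for $M\leq j\leq N$, a hub $u_j$ that points to $w_j$, and $j$ cells that
point to $u_j$, called its leaves.
\end{itemize}
All these cells are distinct, and we choose them outside the domain and range of
$h$, the letters of $w$, and the tags. Let $\mathit{lo}=u_M$ and
$\mathit{hi}=u_N$. Both in $g$ and in $h\uplus g$, the hub $u_j$ has degree $j$,
the cells of the cycle have degree $1$, the leaves have degree $0$, and every
other integer has degree at most $|\dom(h)|+|w|<M$.

\emph{The heap $g$ satisfies $\fm{full}_\tau$.} Number the cells along the cycle.
For $\fm{top}_\tau$, select the cycle together with the leaves of $u_N$. The even
cells of the cycle form a flat heap. The $N$ odd cells and the $N$ leaves satisfy
$\fm{half}(\mathit{hi})$, by Lemma~\ref{lem:half}. For $\fm{down}_\tau$, the cells
of $g$ of degree at least two are the hubs. For $j>M$ we have
$\fm{succ}(u_{j-1},u_j)$ by Lemma~\ref{lem:succ}, with $j-1$ odd cells of the
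cycle as the further cells.

\emph{Every sub-heap $g'$ of $h\uplus g$ that satisfies $\fm{full}_\tau$ contains
$g$.} The sub-heap selected by $\fm{top}_\tau$ contains $t$. No cell of the cycle
points to $\mathit{hi}$, so it contains the whole cycle. A flat heap contains at
most $N$ cells of the cycle. Thus the part that satisfies
$\fm{half}(\mathit{hi})$ contains at least $N$ of them, and by
Lemma~\ref{lem:half} it contains all $N$ leaves of $u_N$. Also $u_N$ itself is a
cell of $g'$.

Now suppose that $j>M$ and that $g'$ contains $u_j,\dots,u_N$ with all their
leaves. By $\fm{down}_\tau$ and Lemma~\ref{lem:succ}, $g'$ has a cell $v$ with
$\deg_{g'}(v)=j-1\geq M$. The degrees in $h\uplus g$ force $v=u_i$ with
$i\geq j-1$. For $i\geq j$ we have $\deg_{g'}(u_i)=i$, so $v=u_{j-1}$, and $g'$
contains $u_{j-1}$ with all its leaves. By downward induction $g'$ contains $g$.

So $g$ is the least sub-heap of $h\uplus g$ that satisfies $\fm{full}_\tau$. Since
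$\fm{Lay}_\tau$ describes the minimal such sub-heaps, $g$ is a layer over $h$.

\emph{Decoding.} By uniqueness, the quantified part of $\fm{Rel}_\tau$ is
evaluated in $g$. Only a hub can point to a tag. For a hub $u_j$,
$\fm{succ}(u_j,v)$ holds in $g$ iff $j<N$ and $v=u_{j+1}$. Hence
$\fm{Rel}_\tau(z_i;n_1,\dots,n_m)$ holds iff $z_i\,n_1\cdots n_m$ is a factor of
$w$. As $z_i$ occurs only at the start of the blocks of $R_i$, this means
$(n_1,\dots,n_m)\in R_i$.
\end{proof}

\subsection{Modalities with loops}

A layer can hold an entire computation. To evaluate the postcondition we could
then rebuild the final heap, but that would cost a second wand per modality.
Instead we evaluate the postcondition on the encoding of the final heap. We store
all its sub-heaps as well, so that separating conjunction becomes a first-order
quantifier.

A \emph{catalogue} is a finite ternary relation $R$ such that each
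$R_c=\{(x,y)\mid R(c,x,y)\}$ is a heap, and such that for all $c,x$ there is a
$c'$ with $R_{c'}=R_c[x:=\bot]$. We say that $c$ \emph{names} $R_c$. Every
sub-heap of a named heap is named, and every finite set of heaps is named in some
catalogue. Both `$R$ is a catalogue' and `$R_c=R_{c_1}\uplus R_{c_2}$' are
first-order statements about $R$. We denote them by $\fm{Cat}(R)$ and
$\fm{Sum}_R(c,c_1,c_2)$.

A \emph{view} $V(x,y)$ is either the \emph{direct} view $x\pt y$, or a
\emph{catalogue} view $R_c(x,y)$, where $R$ stands for a ternary
$\fm{Rel}_\tau(z;\cdot)$. A state is \emph{proper} for $V$ if $V$ is direct or $R$
defines a catalogue in it. In a proper state $(h,s)$ the view defines a heap,
which we denote by $V^{h,s}$.

For fresh $\tau',z',c_0$, let $R'$ stand for the ternary
$\fm{Rel}_{\tau'}(z';\cdot)$, and put
\begin{align*}
\fm{Copy}(V)&:=\fm{Cat}(R')\wedge
 \forall x,y\,\big(R'(c_0,x,y)\leftrightarrow(\fm{Lay}_{\tau'}\sep V(x,y))\big),\\
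\fm{Open}(V,\theta)&:=\forall\tau'\,\Big(\fm{Lay}_{\tau'}\wand
 \big(\fm{Uniq}_{\tau'}\to\forall z',c_0\,(\fm{Copy}(V)\to\theta)\big)\Big).
\end{align*}
Let $(h,s)$ be proper for $V$. An \emph{expansion} of $(h,s)$ is a state
$(h\uplus g,s')$ satisfying $\fm{Copy}(V)$, where $s'$ differs from $s$ only in
$\tau',z',c_0$, and $g$ is a layer over $h$ for the values of $\tau'$.
Lemma~\ref{lem:layer} gives the following three facts.
\begin{description}
\item[F1] $\fm{Open}(V,\theta)$ holds in $(h,s)$ iff $\theta$ holds in every
expansion.
\item[F2] In every expansion, $R'$ defines a catalogue in which $c_0$ names
$V^{h,s}$.
\item[F3] Given a catalogue with a name for $V^{h,s}$, and finitely many further
finite relations, there is an expansion in which $R'$ defines that catalogue,
$c_0$ is that name, and $\fm{Rel}_{\tau'}$ defines the further relations for
suitable tags.
\end{description}
Note that $\fm{Copy}(V)$ evaluates $V$ after the new layer has been removed. So
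the new layer may point to cells of older layers without disturbing their
meaning. In particular no location ever has to be renamed, which is why the
signature does not matter.

Next we describe big-step derivations. Let $\bar x$ list the variables of a
statement $S$. A \emph{configuration} $\alpha$ is a tuple consisting of a name in
$R'$ and values for $\bar x$. We use a binary relation $\prec$ and, for each
occurrence $S'$ of a sub-statement of $S$, relations $E_{S'}(i,\alpha,\beta)$ and
$F_{S'}(i,\alpha)$. Each of them stands for $\fm{Rel}_{\tau'}$ with its own fresh
tag, and $\bar z$ lists these tags. A tuple of $E_{S'}$ claims that $S'$ leads
from $\alpha$ to $\beta$, and a tuple of $F_{S'}$ claims that $S'$ can fail from
$\alpha$. We call $i$ the index of the claim.

The formula $\fm{Der}_S$ says that $\prec$ is irreflexive and transitive, and that
every claim follows by a big-step rule from claims with $\prec$-smaller indices.
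For a loop $W=\kw{while}\ b\ \kw{do}\ S'\ \kw{od}$ its conjuncts are the universal
closures of
\begin{align*}
E_W(i,\alpha,\beta)\to{}&(\neg b(\alpha)\wedge\alpha=\beta)\vee
 \big(b(\alpha)\wedge\exists j,j'\prec i\ \exists\delta\,
 (E_{S'}(j,\alpha,\delta)\wedge E_W(j',\delta,\beta))\big),\\
F_W(i,\alpha)\to{}&b(\alpha)\wedge\exists j,j'\prec i\,\big(F_{S'}(j,\alpha)\vee
 \exists\delta\,(E_{S'}(j,\alpha,\delta)\wedge F_W(j',\delta))\big).
\end{align*}
The rules for sequential composition and the conditional are transcribed in the
same way. For an instruction, the relevant line of Figure~\ref{fig:instr} is a
first-order statement about $R'$. For example, for $[x]:=e$ a claim
$F(i,(c,\bar x))$ must imply $\neg\exists y\,R'(c,x,y)$, and a claim
$E(i,(c,\bar x),(c',\bar y))$ must imply
\[
\bar y=\bar x\wedge\exists y\,R'(c,x,y)\wedge\forall u,v\,
\big(R'(c',u,v)\leftrightarrow(u=x\wedge v=e)\vee(u\neq x\wedge R'(c,u,v))\big).
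\]

We define $U(p,V)$ by recursion on $p$. Let $U(b,V):=b$ and
$U(e\pt e',V):=V(e,e')$. The translation commutes with $\to$ and $\forall$, and
for the direct view also with $\sep$ and $\wand$. The remaining clauses are
\begin{align*}
U(p\sep q,R_c)&:=\exists c_1,c_2\,\big(\fm{Sum}_R(c,c_1,c_2)\wedge
 U(p,R_{c_1})\wedge U(q,R_{c_2})\big),\tag{\textbf{U1}}\\
U(p\wand q,R_c)&:=\fm{Open}\big(R_c,\ \forall c_1,c_2\,
 (\fm{Sum}_{R'}(c_2,c_0,c_1)\wedge U(p,R'_{c_1})\to U(q,R'_{c_2}))\big),
 \tag{\textbf{U2}}\\
U([S]p,V)&:=\fm{Open}\big(V,\ \forall\bar z\,(\fm{Der}_S\to
 \neg\exists i\,F_S(i,(c_0,\bar x))\wedge\fm{Post})\big),\tag{\textbf{U3}}
\end{align*}
where $\fm{Post}$ is
\[
\forall i,c_1,\bar y\,\big(E_S(i,(c_0,\bar x),(c_1,\bar y))\to
\forall\bar x\,(\bar x=\bar y\to U(p,R'_{c_1}))\big).
\]
All variables bound in these clauses are fresh, except $\bar x$. In particular
the parameters of a view never occur in the formula being translated.

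\begin{lemma}[Modalities with loops]\label{lem:U}
If $(h,s)$ is proper for $V$, then $h,s\models U(p,V)$ iff $V^{h,s},s\models p$.
If all modalities of $p$ are looping, then $\wdp(U(p,V))\leq\rk(p)+1$.
\end{lemma}

\begin{proof}
We use induction on $p$. Only the three displayed clauses need an argument.
\begin{description}
\item[U1] A catalogue names every sub-heap of $R_c$. So the pairs
$(R_{c_1},R_{c_2})$ with $\fm{Sum}_R(c,c_1,c_2)$ are exactly the splittings of
$R_c$.
\item[U2] Let $h_0$ be the heap defined by the view. Suppose that $h_0$ satisfies
$p\wand q$. By \textbf{F2} and the induction hypothesis, the second argument of
$\fm{Open}$ holds in every expansion, and we conclude by \textbf{F1}. Otherwise
there is a heap $h_1$, disjoint from $h_0$, such that $h_1$ satisfies $p$ and
$h_0\uplus h_1$ does not satisfy $q$. By \textbf{F3} some expansion names $h_0$,
$h_1$ and $h_0\uplus h_1$. There the second argument of $\fm{Open}$ is false.
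\item[U3] Consider an expansion and tags $\bar z$ for which $\fm{Der}_S$ holds.
The strict order $\prec$ is finite by Lemma~\ref{lem:layer}(c), and hence
well-founded. By induction along $\prec$, every claim is a derivable big-step
judgment about the named heaps. So if $V^{h,s},s\models[S]p$, then no failure of
$S$ is claimed from $(c_0,\bar x)$, and every final configuration claimed for it
satisfies $p$. By the induction hypothesis $\fm{Post}$ holds, and we conclude by
\textbf{F1}.

If $V^{h,s},s\not\models[S]p$, there is a finite derivation which leads from this
state to failure or to a state violating $p$. Choose a catalogue that names all
its heaps, and fix one name for each. Record each judgment of the derivation as a
claim, with the height of its sub-derivation as index, and let $\prec$ be the
natural order on these heights. By \textbf{F3} some expansion and some tags
define these relations. Then $\fm{Der}_S$ holds. But either a failure of $S$ is
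claimed from $(c_0,\bar x)$, or $\fm{Post}$ is false by the induction hypothesis.
\end{description}
The views and the formulas $\fm{Lay}$, $\fm{Uniq}$, $\fm{Rel}$, $\fm{Copy}$,
$\fm{Sum}$ and $\fm{Der}$ all have wand depth at most one. Hence
$\wdp(\fm{Open}(V,\theta))=1+\max(1,\wdp(\theta))$. Only the clauses for wands and
modalities put a wand above a recursive call, and each puts exactly one. The
bound follows by induction.
\end{proof}

\begin{theorem}[Resolution of all modalities]\label{thm:main}
Over every signature, one can compute in polynomial time from a DSL formula $p$
an equivalent SL formula $p^\circ$ with the following properties.
\begin{itemize}
\item \textbf{Without loops.} If $p$ is loop-free, has size $n$, and contains $k$
occurrences of instructions, then $p^\circ$ has the skeleton of $p$ and size
$O((k+1)n)$.
\item \textbf{With loops.} In all cases, $\wdp(p^\circ)\leq\rk(p)+1$.
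\end{itemize}
\end{theorem}

\begin{proof}
Let $p^\circ:=U(T(p),V)$ for the direct view $V$. Equivalence and the bound on the
depth follow from Lemmas~\ref{lem:T} and~\ref{lem:U}. If $p$ is loop-free, then
$T(p)$ has no modalities, so $p^\circ=T(p)$. Each clause of $U$ uses each
recursive call once. Views have constant size, since a new view does not contain
the previous one, and $\fm{Der}_S$ has size at most quadratic in that of $S$.
Hence both steps take polynomial time.
\end{proof}

\section{Expressiveness and wand depth}

In this section we show that the bound of Theorem~\ref{thm:main} is optimal over
the pure signature, and we determine the wand depth needed in Hoare logic.

\subsection{Optimality of the translation}

We write $\emptyset^{(j)}$ for the $j$-th Turing jump of the empty set. A store
is given by its values on the free variables of the formula at hand.

\begin{lemma}[Model checking]\label{lem:mc}
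Let $d\geq1$. Over the pure signature, the relation $h,s\models p$, for SL
formulas $p$ of wand depth at most $d$, is decidable with oracle
$\emptyset^{(d-1)}$.
\end{lemma}

\begin{proof}
Truth is invariant under permutations of $\mathbb Z$. So a quantifier can be
evaluated by trying the integers that occur in the state and one more. A
separating conjunction can be evaluated by trying all splittings. It remains to
decide $h,s\models p\wand q$, where $p$ and $q$ have wand depth less than $d$.

Let $d=1$. Let $n_1,\dots,n_m$ be the distinct integers that occur in the state,
and let $y_1,\dots,y_m$ be fresh. Let $\eta$ say that the $y_i$ are distinct, and
that $x=y_i$ for each free variable $x$ with $s(x)=n_i$. Let $\delta$ be the
separating conjunction of all $y_i\mapsto y_j$ with $h(n_i)=n_j$, or $\kw{emp}$ if
there are none. By invariance under permutations, $h,s\not\models p\wand q$ iff
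$\eta\wedge(\delta\sep p)\wedge\neg q$ is satisfiable. This is decidable by
Theorem~\ref{thm:bdl}.

For $d>1$, the wand quantifies universally over finite heaps, and by induction
the condition on each of them is decidable with oracle $\emptyset^{(d-2)}$. So the
oracle $\emptyset^{(d-1)}$ decides it.
\end{proof}

Programs over the pure signature can simulate counter machines~\cite{Minsky}. A
variable $o$ holds a cell that points to itself. A counter $x$ has value $n$ if it
is the head of a list of $n$ cells that ends in $o$, and different counters use
disjoint lists. The zero test is $x=o$, increment is $x:=\kw{cons}(x)$, and
decrement of a nonzero counter is $u:=x;\ x:=[x];\ \kw{dispose}(u)$. Allocation
also provides a choice:
\begin{align*}
\mathit{toss}&:=\quad u:=\kw{cons}(o);\ \kw{dispose}(u);\
 v:=\kw{cons}(o);\ \kw{dispose}(v),\\
\mathit{guess}(x)&:=\quad\mathit{toss};\ \kw{while}\ u=v\ \kw{do}\
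 x:=\kw{cons}(x);\ \mathit{toss}\ \kw{od}.
\end{align*}
The statement $\mathit{guess}(x)$ cannot fail, can increase $x$ by any natural
number, and leaves the other counters unchanged. Let $\sigma_n$ be the state whose
heap maps $0$ to $0$ and $i$ to $i-1$ for $1\leq i\leq n$, and whose store maps
$x_0$ to $n$ and all other variables to $0$. In $\sigma_n$ the counter $x_0$ has
value $n$ and all other counters are zero.

\begin{theorem}[Optimality]\label{thm:opt}
Over the pure signature, for every $d\geq1$ there is a DSL formula of rank $d$,
without separating connectives, which is not equivalent to any SL formula of wand
depth at most $d$.
\end{theorem}

\begin{proof}
Take a $\Pi^0_d$-complete set and write it as
\[
A=\{n\mid\forall n_1\neg\forall n_2\cdots\neg\forall n_d\ R(n,n_1,\dots,n_d)\}
\]
with $R$ decidable. Let $P$ simulate a counter machine which, on inputs in
$x_0,\dots,x_d$, always terminates and leaves the counter $y$ zero iff $R$ holds.
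The formula
\[
p_d:=[\mathit{guess}(x_1)]\neg[\mathit{guess}(x_2)]\cdots
\neg[\mathit{guess}(x_d);P](y=o)
\]
has rank $d$, and $\sigma_n\models p_d$ iff $n\in A$. By Lemma~\ref{lem:mc}, an
equivalent SL formula of wand depth at most $d$ would make $A$ decidable with
oracle $\emptyset^{(d-1)}$, which is impossible.
\end{proof}

Since $p_d^\circ$ has wand depth at most $d+1$, it also follows that over the pure
signature wand depth $d+1$ is strictly more expressive than wand depth $d$, for
every $d\geq1$.

\subsection{Completeness of Hoare logic}

Consider the Hoare logic with SL assertions which has the axioms
$\{([I]q)^\circ\}\,I\,\{q\}$ for the instructions $I$, and the standard rules for
sequential composition, conditionals, loops and consequence. As in~\cite{Cook},
the rule of consequence may use every valid implication. The logic is sound by
Theorem~\ref{thm:main}.

\begin{theorem}[Wand depth of Hoare logic]\label{thm:hoare}\leavevmode
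\begin{enumerate}
\item[(a)] Over every signature, each valid specification $\{p\}\,S\,\{q\}$ with
$p,q$ in SL has a derivation in which all assertions have wand depth at most
$\max(\wdp(p),\wdp(q)+2)$.
\item[(b)] Over the pure signature, there is a valid specification
$\{\kw{emp}\}\,S_1;S_2\,\{\kw{false}\}$ which has no derivation in which all
assertions have wand depth at most one.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $w(K):=([K]q)^\circ$ for a statement $K$, and $w(K):=q$ for empty
$K$. By Theorem~\ref{thm:main} these formulas have wand depth at most
$\wdp(q)+2$. We derive $\{w(S;K)\}\,S\,\{w(K)\}$ for all $K$, by induction on $S$,
using the rule of consequence freely.
\begin{itemize}
\item For an instruction we use the axiom. Its precondition has the skeleton of
$w(K)$, and hence the same wand depth.
\item For $S_1;S_2$ we use the intermediate assertion $w(S_2;K)$.
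\item For a conditional, $w(S;K)\wedge b$ implies $w(S_1;K)$, and
$w(S;K)\wedge\neg b$ implies $w(S_2;K)$.
\item For a loop $S$ with body $S_1$ we use the invariant $w(S;K)$. Together with
$b$ it implies $w(S_1;S;K)$, and together with $\neg b$ it implies $w(K)$.
\end{itemize}
Finally take $K$ empty, and observe that $p$ implies $w(S)$.

For (b), let $A$ and $B$ be disjoint recursively enumerable sets that no decidable
set separates~\cite{Rogers}. Let $P_A$ simulate a counter machine which, started
with $n$ in $x_0$ and its other counters zero, terminates iff $n\in A$, and then
has restored all its counters. Define $P_B$ likewise. The statement $S_1$ first
executes $o:=\kw{cons}(o);\ [o]:=o$, then assigns $o$ to all counters of both
machines, and then executes $\mathit{guess}(x_0);\ P_A;\ u:=o;\ v:=o$. Let
$S_2:=P_B$. From the empty heap $S_1;S_2$ neither fails nor terminates, so the
specification is valid.

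Any derivation contains an assertion $r$ such that $\{\kw{emp}\}\,S_1\,\{r\}$ and
$\{r\}\,S_2\,\{\kw{false}\}$ are valid. If $n\in A$, then $S_1$ can lead from the
empty heap and the zero store to $\sigma_n$, up to a permutation of $\mathbb Z$.
So $\sigma_n\models r$. If $n\in B$, then $S_2$ terminates from $\sigma_n$, so
$\sigma_n\not\models r$. Hence $\{n\mid\sigma_n\models r\}$ is undecidable, and
$\wdp(r)\geq2$ by Lemma~\ref{lem:mc}.
\end{proof}

\section{Extensions}

\paragraph{Recursive predicates}
In~\cite{DSL} the treatment of recursive predicates is illustrated by a linked
list. For loop-free formulas, patches give a general construction. Consider a
finite system of definitions $r(\bar x):=p_r$, where $p_r$ has no modalities and
no free variables besides $\bar x$. We require that the defined predicates occur
only positively, where polarity changes on the left of $\to$ and of $\wand$. The
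system is interpreted by its least fixed point.

\begin{theorem}[Recursive predicates]\label{thm:rec}
Let $p$ be a loop-free DSL formula over such a system, with $k$ occurrences of
instructions, and let $n$ be the total size of $p$ and the system. Then $p$ is
equivalent to a modality-free formula with the same skeleton over a new such
system, of total size $O((k+1)^2n)$. Every new definition has the skeleton of an
old one.
\end{theorem}

\begin{proof}
For each predicate $r$ and each $j\leq k$ introduce a predicate $r_j$ with $3j$
additional parameters. Extend $T$ by
$T(r(\bar e),\rho,\pi):=r_{|\pi|}(\bar e\rho,\pi)$, and define
\[
r_j(\bar x,\pi):=T(p_r,\mathit{id},\pi),
\]
where $\pi$ is a patch of length $j$ made of fresh variables. The clauses
\textbf{T1--6} preserve polarities and the length of the patch, so this is a
positive system.

Say that interpretations of the old and the new predicates \emph{match} if, for
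all arguments and heaps, $r_j(\bar x,\pi)$ holds in $h$ exactly when $r(\bar x)$
holds in $h\pa\pi$. For matching interpretations the first claim of
Lemma~\ref{lem:T} remains true, since matching is precisely the additional base
case. Hence one unfolding of the two systems takes matching interpretations to
matching interpretations. The empty interpretations match, and matching is
preserved by unions. By transfinite induction the least fixed points match, so
$T(p)$ is equivalent to $p$. The claims on size and skeleton follow as in
Lemma~\ref{lem:T}, with $k+1$ new definitions for each old one.
\end{proof}

\section{Conclusion and related work}

We have extended the resolution of modalities in~\cite{DSL} from basic
instructions to all while programs, and reduced its cost from exponential to
polynomial. The property called gracefulness in~\cite{DSL}, that first-order
postconditions of basic instructions have first-order weakest preconditions, is
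contained in the case of the empty skeleton in Theorem~\ref{thm:main}.
Theorem~\ref{thm:opt} shows how far this property fails for loops: over the pure
signature, one looping modality with a quantifier-free postcondition can require
two nested wands.

DSL is developed further in the thesis of Hiep~\cite{Hiep}. Peltier~\cite{Peltier}
eliminates dynamic modalities in the presence of inductive definitions that are
progressing, connected and established, and deduces that entailment is decidable
for them. Theorem~\ref{thm:rec} allows arbitrary positive definitions. It does not
preserve that format, however, and so it does not imply Peltier's decidability
result.

The closest earlier work on loops is that of Tatsuta, Chin and Al
Ameen~\cite{Tatsuta}, who obtain expressiveness and relative completeness with
Peano arithmetic in the assertions, and the translation of weak second-order
logic into SL over the pure signature by Brochenin, Demri and Lozes~\cite{BDL}.
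The latter was sharpened to two variables by Demri and Deters~\cite{DD}. These two
translations economize on connectives and variables. Ours uses separating
conjunction and quantifiers freely, and economizes on the nesting of wands. To our
knowledge, the elimination over arbitrary signatures and the exact depth bounds of
Theorems~\ref{thm:main}, \ref{thm:opt} and~\ref{thm:hoare} are new.

Several other ingredients are familiar. Patches resemble the delayed updates of
the KeY system~\cite{KeY}; our addition is the way they pass through the
separating connectives in \textbf{T5} and \textbf{T6}. Naming intermediate values
in order to avoid copying the postcondition goes back to Flanagan and
Saxe~\cite{FS}. The proof of Theorem~\ref{thm:hoare}(a) follows the scheme of
Cook~\cite{Cook}, and recursion-theoretic arguments for the incompleteness of
Hoare logic, as in part (b), are classical; see for example~\cite{BT}.

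Our lower bounds concern the pure signature. They constrain every translation that
works for all signatures, but we do not claim them for particular richer ones,
where arithmetic can take over the role of the wand. The proofs in this paper have
not been mechanized. Adding them to the Coq development of~\cite{DSL} is a natural
next step.

\end{document}
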